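\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\idc}[1]{\mathbb{I}\{#1\}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\HNul}{\mathsf{H}_0}
\newcommand{\HAlt}{\mathsf{H}_1}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TPP}{\mathrm{TPP}}
\newcommand{\hXi}{\widehat{\Xi}_I}
\newcommand{\heta}{\widehat{\eta}_I}
\newcommand{\hd}{\widehat{d}}
\newcommand{\hL}{\widehat{L}}

\begin{document}

\title{A Short Proof of Asymptotic False Discovery Rate Control for Network Multiple Hypothesis Testing}
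\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the procedure of Jian, G\"olz, Ji, Tay and Zoubir for testing many hypotheses over a sensor network. It fits a bandlimited generalized graph signal to the $p$-values by maximum likelihood and thresholds the fitted local false discovery rates. We give a short proof of their main theorem, which states that this procedure controls the false discovery rate asymptotically. The fitted coefficients and the threshold are treated as a single parameter, and we pass to a limit point of this parameter along each sample path. One elementary consequence of the strong law of large numbers, used twice, then gives both the consistency of the estimator and the error bound. The proof is self-contained, needs fewer assumptions than the original, and bounds the limiting false discovery proportion almost surely. A few more lines give the limiting power.
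\end{abstract}

\section{Introduction}\label{sect:intro}

A sensor network that monitors a region faces a detection problem at every sensor and every sampling time. Because the tests are numerous, errors are usually measured by the false discovery rate (FDR) \cite{BenHoc}. In the empirical Bayes approach, each test is summarized by its local false discovery rate (lfdr), the posterior probability that its null hypothesis holds \cite{Efron}. The step-up rule of \cite{SunCai} rejects hypotheses in increasing order of estimated lfdr for as long as the average over the rejected set does not exceed the nominal level $\alpha$.

Jian, G\"olz, Ji, Tay and Zoubir \cite{Jian} (see also \cite{Jian2}) combine this approach with generalized graph signal processing (GGSP) \cite{JiTay}. In their method, called MHT-GGSP, a bandlimited signal determines both the null probability and the alternative density at each point. Its coefficients are fitted by the maximum likelihood estimator (MLE). Their main result \cite[Theorem~3]{Jian} says that the upper limit of the FDR is at most $\alpha$ as the number of tests grows. The difficulty is that the same $p$-values are used to fit the model, to choose the threshold and to make the decisions.

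Results of this type are commonly proved by showing that the rejection counts converge uniformly in the threshold \cite{GenWas,StoTaySie}. The paper \cite{CaoChenZhang} does so for estimated lfdr values that are consistent in the empirical $L^1$ norm. The proof in \cite{Jian} verifies the hypotheses of that paper in five lemmas, and then invokes its FDR theorem and several of its intermediate estimates. For a different threshold rule, \cite{ZhangChen} treats a fitted parametric model under a Lipschitz condition on the distribution of the $p$-values. The work \cite{Marandon} analyzes a plug-in rule for clustering, assuming a consistent estimator and function classes of finite Vapnik--Chervonenkis dimension. The recent work \cite{LinTokdar} obtains FDR control in a nonparametric model by cross-fitting, which separates estimation from testing.

In this paper, we prove the theorem of \cite{Jian} directly. Our tool is the device from Wald's proof of the consistency of the MLE \cite{Wald}: apply the strong law of large numbers to suprema over small neighborhoods in the parameter space. The resulting Lemma~\ref{lem:slln} is not new. It is a version of one half of the strong law for epi-convergence \cite{ArtWets,Hess}. Asking only for almost sure continuity at each parameter value, so that indicators are allowed, is familiar from \cite{Tauchen,NewMcF}. Our observation is that this lemma, which one needs for the MLE in any case, also does the whole FDR analysis once the threshold is included in the parameter.

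The paper makes two contributions:
\begin{enumerate}
\item In Theorem~\ref{thm:fdr}, we recover \cite[Theorem~3]{Jian} in an almost sure form and under a subset of the original assumptions. No result on multiple testing is quoted, and the consistency of the MLE is proved along the way (Theorem~\ref{thm:mle}).
\item In Theorem~\ref{thm:pow}, the same argument gives the limiting power and the exact limit of the false discovery proportion.
\end{enumerate}

Section~\ref{sect:model} sets up the model. Section~\ref{sect:control} describes the procedure, states the results and compares the proofs. Section~\ref{sect:conc} concludes, and the appendices contain the proofs.

\emph{Notation:} The indicator of a condition is $\idc{\cdot}$. We put $a\vee b=\max(a,b)$ and $a^+=a\vee0$, and abbreviate ``almost surely'' to a.s.\ and ``independent and identically distributed'' to i.i.d. The level $\alpha\in(0,1)$ is fixed. As in \cite{Jian}, functions of random elements are taken to be measurable; Remark~\ref{rem:meas} checks this for the suprema that we introduce.

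\section{Statistical Model}\label{sect:model}

We recall the model of \cite{Jian} in lighter notation. The joint domain is $\calJ=\mathcal{V}\times\mathcal{T}$, where $\mathcal{V}$ is the finite vertex set of a graph, with the discrete topology, and $\mathcal{T}$ is a topological space, such as a time interval. It carries a probability measure $\rho$ under which every non-empty open set is measurable and has positive mass.

\subsection{Problem formulation}

Test $i$ has a sample point $X_i\in\calJ$, a $p$-value $P_i\in(0,1]$ and an unobserved state $H_i\in\{\HNul,\HAlt\}$. From the observations $Z_i=(P_i,X_i)$, $i\leq I$, a detection strategy selects a set $\widehat{\mathcal{H}}_1\subset\{1,\dots,I\}$ of rejections. With $\mathcal{H}_j=\{i\leq I: H_i=\mathsf{H}_j\}$, the false discovery proportion and the true positive proportion are
\begin{align*}
\FDP_I=\frac{|\widehat{\mathcal{H}}_1\cap\mathcal{H}_0|}{1\vee|\widehat{\mathcal{H}}_1|},\qquad
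\TPP_I=\frac{|\widehat{\mathcal{H}}_1\cap\mathcal{H}_1|}{1\vee|\mathcal{H}_1|}.
\end{align*}
The FDR is $\FDR_I=\E[\FDP_I]$, and the power is $\E[\TPP_I]$.

\subsection{The GGSP model}

Let $\calK\subset\Real^{K_1\times K_2}$ be compact. Each $\xi\in\calK$ defines a bandlimited signal
\begin{align*}
\gamma(x;\xi)=\sum_{k_1=1}^{K_1}\sum_{k_2=1}^{K_2}\xi_{k_1,k_2}\,\phi_{k_1}(v)\psi_{k_2}(t),\qquad x=(v,t)\in\calJ,
\end{align*}
with values in a set $\calZ$. Here $\phi_k$ and $\psi_k$ are Fourier basis functions on the graph and on $\mathcal{T}$. We are also given a function $\pi_0:\calZ\to[0,1]$ and probability densities $f_0(\cdot,x)$ and $f_1(\cdot\,;\zeta)$ on $(0,1]$, for $x\in\calJ$ and $\zeta\in\calZ$. Write $\pi_\xi(x)=\pi_0(\gamma(x;\xi))$.

The true coefficient matrix $\Xi$ is a random element of $\calK$. Given $\Xi=\xi$, the triples $W_i=(P_i,X_i,H_i)$ are i.i.d.\ copies of $W=(P,X,H)$, which is generated in three steps. First, $X$ is drawn from $\rho$. Next, $H=\HNul$ with probability $\pi_\xi(X)$. Finally, $P$ is drawn from $f_0(\cdot,X)$ if $H=\HNul$, and from $f_1(\cdot\,;\gamma(X;\xi))$ otherwise. We write $\Prob_\xi$ and $\E_\xi$ for probability and expectation given $\Xi=\xi$. Since $\FDR_I$ depends only on the law of the first $I$ triples, there is no loss in using one infinite sequence for all $I$.

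With respect to $\mathrm{d}p\otimes\rho$, the observation $Z=(P,X)$ has density
\begin{align*}
f_\xi(p,x)=\pi_\xi(x)f_0(p,x)+(1-\pi_\xi(x))f_1(p;\gamma(x;\xi)),
\end{align*}
and the lfdr is
\begin{align*}
\ell_\xi(p,x)=\frac{\pi_\xi(x)f_0(p,x)}{f_\xi(p,x)}.
\end{align*}

\begin{Assumption}\label{asp}\
\begin{enumerate}[label=(\roman*)]
\item\label{c:cont} The functions $\pi_0$ and $\phi_{k_1}\psi_{k_2}$ are continuous, as are $f_0$ on $(0,1]\times\calJ$ and $f_1$ on $(0,1]\times\calZ$.
\item\label{c:mono} We have $0<\pi_\xi(x)<1$ for all $\xi$ and $x$. As functions of $p\in(0,1]$, $f_0$ is positive and non-decreasing, and $f_1$ is strictly decreasing.
\item\label{c:ident} If $\xi\neq\xi'$, then $f_\xi\neq f_{\xi'}$ on a set of positive measure.
\item\label{c:env} For every $\xi\in\calK$, $\E_\xi\big[\ln\sup_{\xi'\in\calK}\big(f_{\xi'}(Z)/f_\xi(Z)\big)\big]<\infty$.
\item\label{c:small} Almost surely, $\ell_\Xi(p,x)<\alpha$ for some $(p,x)\in(0,1]\times\calJ$.
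\end{enumerate}
\end{Assumption}

Each condition is among the hypotheses of \cite[Theorem~3]{Jian}. In the numbering of that paper, condition~\ref{c:cont} comes from the definition of $\pi_0$ and Assumptions 1(iv) and 2(ii), and condition~\ref{c:mono} from Assumptions 1(i) and 3(i)--(iii). Conditions~\ref{c:ident}, \ref{c:env} and \ref{c:small} are Assumptions 2(iii), 2(iv) and 3(v). By conditions~\ref{c:cont} and \ref{c:mono}, we have $f_\xi>0$ and $0<\ell_\xi\leq1$, and both functions are continuous in $(p,x,\xi)$.

\section{Asymptotic FDR Control}\label{sect:control}

In this section, we define the population quantities that arise as limits. We then describe their estimates and the testing procedure, and state the results.

\subsection{Oracle quantities}

Let $L=\ell_\Xi(Z)$. Bayes' rule gives $\Prob(H=\HNul\mid Z,\Xi)=L$. The rule that rejects when $L\leq\eta$ therefore makes a rejection and a false rejection with respective probabilities
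\begin{align}
d_0(\eta)&=\Prob_\Xi(L\leq\eta),\nonumber\\
d_1(\eta)&=\Prob_\Xi(H=\HNul,\,L\leq\eta)=\E_\Xi\big[L\,\idc{L\leq\eta}\big].\label{eq:d1}
\end{align}
For the power analysis only, we also need the null proportion $\kappa_0=d_1(1)$ and the oracle threshold
\begin{align*}
\eta_0=\sup\{\eta\in[0,1]: d_1(\eta)\leq\alpha d_0(\eta)\}.
\end{align*}

\subsection{Estimation and testing procedure}

Let $\hXi$ be any measurable maximizer of $\sum_{i\leq I}\ln f_\xi(Z_i)$ over $\xi\in\calK$.

\begin{Theorem}\label{thm:mle}
Under Assumption~\ref{asp}, $\hXi\to\Xi$ a.s.\ as $I\to\infty$.
\end{Theorem}

This is the strong form of the consistency in \cite[Theorem~2]{Jian}, and our proof is Wald's argument \cite{Wald}. Put $\hL_i=\ell_{\hXi}(Z_i)$ and
\begin{align*}
\hd_{0,I}(\eta)&=\frac1I\sum_{i\leq I}\idc{\hL_i\leq\eta},\\
\hd_{1,I}(\eta)&=\frac1I\sum_{i\leq I}\hL_i\,\idc{\hL_i\leq\eta},\\
\hd'_{1,I}(\eta)&=\frac1I\sum_{i\leq I}\idc{H_i=\HNul}\,\idc{\hL_i\leq\eta}.
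\end{align*}
Call $\eta\in[0,1]$ \emph{admissible} if $\hd_{1,I}(\eta)\leq\alpha\,\hd_{0,I}(\eta)$. MHT-GGSP rejects hypothesis $i$ when $\hL_i\leq\heta$, where
\begin{align}\label{eq:threshold}
\heta=\sup\{\eta\in[0,1]:\eta\text{ is admissible}\}.
\end{align}
The value $\eta=\alpha$ is always admissible, so $\heta\in[\alpha,1]$. The supremum itself need not be admissible, and the proof allows for this. Remark~\ref{rem:variants} shows that the usual variants of the rule are also covered. The main theorem is the following.

\begin{Theorem}\label{thm:fdr}
Under Assumption~\ref{asp}, MHT-GGSP satisfies $\limsup_{I\to\infty}\FDP_I\leq\alpha$ a.s. Consequently,
\begin{align*}
\limsup_{I\to\infty}\FDR_I\leq\alpha.
\end{align*}
\end{Theorem}

\begin{Theorem}\label{thm:pow}
Under Assumption~\ref{asp}, MHT-GGSP satisfies, a.s.\ as $I\to\infty$,
\begin{align*}
\TPP_I\to\frac{d_0(\eta_0)-d_1(\eta_0)}{1-\kappa_0}\qquad\text{and}\qquad\FDP_I\to\min(\alpha,\kappa_0).
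\end{align*}
\end{Theorem}

The first limit in Theorem~\ref{thm:pow} is the one found in \cite[Theorem~4]{Jian}. By bounded convergence, we may take expectations in both limits, conditionally on $\Xi$ or not.

We remark on what the proof of Theorem~\ref{thm:fdr} avoids. The argument of \cite{Jian}, together with the parts of \cite{CaoChenZhang} that it uses, has four stages after the consistency of the MLE. It locates the smallest threshold at which $d_1$ becomes positive. It proves $I^{-1}\sum_i|\hL_i-\ell_\Xi(Z_i)|\to0$, by truncating small $p$-values and bounding derivatives of the density. It deduces that the estimated and true rejection counts are close, uniformly in the threshold. Finally, it transfers the FDR bound from one set of counts to the other. One could instead condition on the data and write the FDR as an expected average of true lfdr values (cf.\ \cite[Lemmas~2 and~3]{Marandon}). That route still calls for the $L^1$ estimate, a lower bound on the number of rejections, and a bound on the number of ties at the supremum \eqref{eq:threshold}.

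Here these steps are replaced by the single limit \eqref{eq:key} in Appendix~\ref{app:fdr}, which follows at once from the lemma already used for the MLE. We never compare $\hL_i$ with its true value, and we do not need $\heta$ to converge. Several hypotheses of \cite{Jian} are therefore not used: the differentiability of the density in the signal (Assumption 3(vi)), the continuity of the limit of the lfdr at $p=0$ (Assumption 3(iv)), the condition $f_1(1;\zeta)=0$ (Assumption 1(iii)), the convexity of $\calK$ and the compactness of $\mathcal{T}$.

\section{Conclusion}\label{sect:conc}

Asymptotic FDR control for MHT-GGSP follows from the same lemma that makes its estimator consistent, applied with the threshold as one more parameter. The graph enters only through the continuity of the parameterization, so the argument applies to other parametric two-groups models with covariates. It gives no rate of convergence, in contrast to \cite{Marandon}, and it does not address the dependent data or the nonparametric estimators allowed in \cite{CaoChenZhang}.

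\appendices

\section{Preliminaries: A Strong Law with a Moving Parameter}\label{app:slln}

\begin{Lemma}\label{lem:slln}
Let $W,W_1,W_2,\dots$ be i.i.d., let $\Theta$ be a subset of a Euclidean space, and let $g(w,\theta)$ be a real function with $\E[\sup_{\theta\in\Theta}g(W,\theta)^+]<\infty$. Call $\theta\in\Theta$ regular if $g(W,\cdot)$ is a.s.\ continuous at $\theta$. There is an event of probability one on which the following holds. Whenever points $\theta_I\in\Theta$ converge to a regular $\theta$ along a subsequence of the integers $I$, we have, along that subsequence,
\begin{align}\label{eq:slln}
\limsup\ \frac1I\sum_{i\leq I}g(W_i,\theta_I)\leq\E[g(W,\theta)].
\end{align}
If $g$ is bounded, the event can be chosen so that these averages converge to $\E[g(W,\theta)]$.
\end{Lemma}

\begin{proof}
For each set $B$ in a countable base of non-empty open subsets of $\Theta$, put $g_B(w)=\sup_{\theta'\in B}g(w,\theta')$. By the strong law of large numbers, there is an event of probability one on which $I^{-1}\sum_{i\leq I}g_B(W_i)\to\E[g_B(W)]\in[-\infty,\infty)$ for all such $B$. If $\theta\in B$, then eventually $\theta_I\in B$, so on this event the left side of \eqref{eq:slln} is at most $\E[g_B(W)]$. Let $B\ni\theta$ run through a decreasing sequence of basic sets whose diameters tend to zero. As $\theta$ is regular, $g_B(W)\downarrow g(W,\theta)$ a.s., and monotone convergence gives \eqref{eq:slln}. For bounded $g$, apply this also to $-g$.
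\end{proof}

The event in the lemma does not depend on the subsequence, on the points $\theta_I$ or on their limit. All three may therefore be chosen after seeing the data.

\begin{Remark}[Measurability]\label{rem:meas}
In both of our applications, $g_B$ and $(-g)_B$ are suprema over a fixed countable set, and hence measurable. Let $D$ be countable and dense in $\calK$. In Appendix~\ref{app:mle}, $g$ is continuous in $\xi$, so $D$ suffices. In Appendix~\ref{app:fdr}, $D\times\mathbb{Q}$ suffices. Indeed, given $w=(z,H)$ and $(\xi,\eta)$, take $\xi_m\to\xi$ from $D$ and rational $\eta_m\to\eta$ with $\eta_m\geq\eta+|\ell_{\xi_m}(z)-\ell_\xi(z)|$. Then $g(w,(\xi_m,\eta_m))\to g(w,(\xi,\eta))$.
\end{Remark}

\section{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

An event has probability one if it has conditional probability one for almost every value of $\Xi$. In this appendix and the next, we therefore fix a value $\Xi=\xi_0$ for which condition~\ref{c:small} holds, and work under $\Prob=\Prob_{\xi_0}$.

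Apply Lemma~\ref{lem:slln} with $\Theta=\calK$ and $g(W,\xi)=\ln\big(f_\xi(Z)/f_{\xi_0}(Z)\big)$. Every $\xi$ is regular, and $\sup_\xi g(W,\xi)$ is non-negative and integrable by condition~\ref{c:env}. Fix an outcome in the event of the lemma, and suppose that $\hXi\to\xi$ along a subsequence. The likelihood at $\hXi$ is at least that at $\xi_0$, so the averages in \eqref{eq:slln} with $\theta_I=\hXi$ are non-negative. Writing $U=f_\xi(Z)/f_{\xi_0}(Z)$, we obtain
\begin{align*}
0\leq\E[\ln U]\leq\E[U-1]=0.
\end{align*}
Since $\ln u<u-1$ for $u\neq1$, we have $U=1$ a.s. As $f_{\xi_0}>0$, this means that $f_\xi=f_{\xi_0}$ almost everywhere, and $\xi=\xi_0$ by condition~\ref{c:ident}. Thus $\xi_0$ is the only limit point of $(\hXi)$ in the compact set $\calK$, and $\hXi\to\xi_0$.\qed

\section{Proof of Theorems~\ref{thm:fdr} and~\ref{thm:pow}}\label{app:fdr}

We first record two properties of the true lfdr $L=\ell_{\xi_0}(Z)$.

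\begin{Lemma}\label{lem:L}
The distribution of $L$ has no atoms, and $d_0(\alpha)>0$.
\end{Lemma}

\begin{proof}
By condition~\ref{c:mono}, $f_1/f_0$ is strictly decreasing in $p$, so $\ell_{\xi_0}(\cdot,x)$ is strictly increasing and takes each value at most once. Since $P$ has a density given $X$, we get $\Prob(L=\eta)=0$ for every $\eta$. The set $\{\ell_{\xi_0}<\alpha\}$ is open, and it is non-empty by condition~\ref{c:small}. It therefore has positive measure under $\mathrm{d}p\otimes\rho$, and positive probability because $f_{\xi_0}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Apply Lemma~\ref{lem:slln}, with $\theta=(\xi,\eta)\in\calK\times\Real$, to the three bounded functions
\begin{align*}
\idc{\ell_\xi(Z)\leq\eta},\qquad
\ell_\xi(Z)\,\idc{\ell_\xi(Z)\leq\eta},\qquad
\idc{H=\HNul}\,\idc{\ell_\xi(Z)\leq\eta}.
\end{align*}
Each is continuous at $(\xi_0,\eta)$ whenever $L\neq\eta$, so every point $(\xi_0,\eta)$ is regular by Lemma~\ref{lem:L}. By \eqref{eq:d1}, their means at that point are $d_0(\eta)$, $d_1(\eta)$ and $d_1(\eta)$. Take $\theta_I=(\hXi,\eta_I)$ and use Theorem~\ref{thm:mle}. On an event of probability one, whenever $\eta_I\to\eta$ along a subsequence, we then have along it
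\begin{align}\label{eq:key}
\big(\hd_{0,I}(\eta_I),\ \hd_{1,I}(\eta_I),\ \hd'_{1,I}(\eta_I)\big)\to\big(d_0(\eta),\ d_1(\eta),\ d_1(\eta)\big).
\end{align}

Fix an outcome in this event. Choose a subsequence along which $\FDP_I$ tends to its upper limit and $\heta$ tends to some $\eta_*\in[\alpha,1]$. By \eqref{eq:threshold}, there are admissible $\eta_I$ within $1/I$ of $\heta$. Passing to the limit in $\hd_{1,I}(\eta_I)\leq\alpha\,\hd_{0,I}(\eta_I)$ by \eqref{eq:key} gives
\begin{align}\label{eq:limit-admissible}
d_1(\eta_*)\leq\alpha\,d_0(\eta_*).
\end{align}
Moreover, $d_0(\eta_*)\geq d_0(\alpha)>0$ by Lemma~\ref{lem:L}. Using \eqref{eq:key} with $\eta_I=\heta$, we conclude that
\begin{align}\label{eq:fdp}
\FDP_I=\frac{\hd'_{1,I}(\heta)}{I^{-1}\vee\hd_{0,I}(\heta)}\to\frac{d_1(\eta_*)}{d_0(\eta_*)}\leq\alpha
\end{align}
along the subsequence. Hence $\limsup_I\FDP_I\leq\alpha$ a.s., first given $\Xi$ and then unconditionally. Since $0\leq\FDP_I\leq1$, the reverse Fatou lemma under the unconditional law gives $\limsup_I\FDR_I\leq\alpha$.
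\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pow}]
Let $G(\eta)=d_1(\eta)-\alpha d_0(\eta)=\E[(L-\alpha)\idc{L\leq\eta}]$. This function is continuous by Lemma~\ref{lem:L}, so $G(\eta_0)\leq0$. Fix an outcome for which \eqref{eq:key} holds, and let $\heta\to\eta_*$ along a subsequence. The argument for \eqref{eq:limit-admissible} shows that $\alpha\leq\eta_*\leq\eta_0$.

Suppose that $\eta_*<\eta_0$. Along the subsequence, $\heta+1/I$ eventually lies in $[0,1]$ and is not admissible, so \eqref{eq:key} gives $G(\eta_*)\geq0$. Therefore
\begin{align*}
\E\big[(L-\alpha)\,\idc{\eta_*<L\leq\eta_0}\big]=G(\eta_0)-G(\eta_*)\leq0.
\end{align*}
As $L>\alpha$ on the event $\{\eta_*<L\leq\eta_0\}$, this event has probability zero.

In all cases, then, $d_j(\eta_*)=d_j(\eta_0)$ for $j=0,1$. These values do not depend on the subsequence, so $\hd_{0,I}(\heta)\to d_0(\eta_0)$ and $\hd'_{1,I}(\heta)\to d_1(\eta_0)$ along the full sequence. Also $|\mathcal{H}_1|/I=1-\hd'_{1,I}(1)\to1-\kappa_0$, which is positive by condition~\ref{c:mono}. This gives the limit of $\TPP_I$ and shows that $\FDP_I\to d_1(\eta_0)/d_0(\eta_0)$. If $\kappa_0\leq\alpha$, then $\eta_0=1$ and this ratio is $\kappa_0$. Otherwise $G(1)>0$, so continuity gives $\eta_0<1$ and $G(\eta_0)=0$, and the ratio is $\alpha$.
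\end{proof}

\begin{Remark}[Variants of the rule]\label{rem:variants}
Both theorems are unaffected by the following changes.
\begin{enumerate}[label=(\alph*)]
\item In \cite{Jian}, admissibility is written as $\hd_{1,I}(\eta)/\hd_{0,I}(\eta)\leq\alpha$. Whatever convention is used for $0/0$, this gives the same threshold in $[0,1]$ once $\hd_{0,I}(\alpha)>0$. By \eqref{eq:key} and Lemma~\ref{lem:L}, that a.s.\ holds for all large $I$. Allowing $\eta>1$ changes no decision, because $\hL_i\leq1$.
\item The step-up rule of \cite{SunCai} rejects the $k$ smallest values $\hL_i$, where $k$ is the largest number for which their average is at most $\alpha$. These averages are non-decreasing in $k$, so the rule rejects every $i$ with $\hL_i<\heta$ and no $i$ with $\hL_i>\heta$. Its counts of rejections and false rejections thus lie between those at the thresholds $\heta-1/I$ and $\heta$, which have the same limits in \eqref{eq:key}.
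\item If the threshold $\heta$ is applied to the true values $\ell_{\xi_0}(Z_i)$, use Lemma~\ref{lem:slln} with $\theta_I=(\xi_0,\heta)$ for the counts in \eqref{eq:fdp}. The limits are the same.
\end{enumerate}
\end{Remark}

\end{document}
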